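# Monitoring Matters: The Cost of Planning in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning from a simulator in $\gamma$-discounted general-sum Markov games, with a budget of simulator calls that may not depend on the number of states. Sparse sampling plays an $\epsilon$-equilibrium at quasi-polynomial cost, whereas a single agent can plan at polynomial cost. We show that the gap is governed by whether the planner observes the players' actions.

Write $\ell=\log(1/\epsilon)$. For Markov planners, the logarithm of the optimal budget is $(\ell^2+2\ell\log\ell)/\log(1/\gamma)+O(\ell)$. A local version of dynamic policy gradient attains it, and the lower bound holds for turn-based games with two players and two actions. Stationary planners fail with every finite budget, and remembering past states still leaves a quasi-polynomial cost. A planner that monitors actions, in contrast, reaches an $\epsilon$-Nash equilibrium with public signals using $\epsilon^{-O(\log\log(1/\epsilon))}$ calls per decision, and a correlated one using $\epsilon^{-O(1)}$ calls.

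## 1 Introduction

### 1.1 Motivation

When a state space is too large to enumerate, one can still act well by simulating from the current state. Kearns, Mansour and Ng (2002) proved this for Markov decision processes (MDPs), and Kearns, Mansour and Singh (2000) extended it to general-sum games. Their sparse sampling trees have depth of order $\ell=\log(1/\epsilon)$ and width polynomial in $1/\epsilon$, so they use $\exp(O(\ell^2))$ calls.

For MDPs this cost is avoidable (Beck et al., 2023), because values at consecutive horizons are close and can serve as control variates for each other. General-sum games lack this property: their value iteration need not converge. To our knowledge, neither a better order than $\exp(O(\ell^2))$ nor a superpolynomial lower bound was known for them.

> **Can equilibria of general-sum games be planned at polynomial cost, independently of the state space? If not, what is the cost, and what information reduces it?**

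Our starting point is dynamic policy gradient (DynPG), introduced for tabular MDPs by Klein et al. (2024). It repeatedly prepends a decision epoch, solves that epoch as a bandit problem, and freezes the result. Rollouts of frozen stages are unbiased even if those stages choose among equilibria in a discontinuous way, which makes the idea well suited to games. We show that it yields an essentially optimal Markov planner. We also show that its error budget, a discounted sum of stage errors, constrains every Markov planner.

**Table 1.** Logarithm of the number of simulator calls per decision.

| Planner | Guarantee | $\log N$ | Reference |
|---|---|---|---|
| Single agent | Near-optimality | $\Theta(\ell)$ | Kearns et al. (2002); Beck et al. (2023) |
| Sparse sampling | Nash | $O(\ell^2)$ | Kearns et al. (2000) |
| Stationary | Coarse | $\infty$ | Theorem 4.5 |
| Markov | Coarse, correlated or Nash | $\frac{\ell^2+2\ell\log\ell}{\log(1/\gamma)}+O(\ell)$ | Corollary 4.4 |
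| State-history | Correlated or Nash | $\Theta(\ell^2)$ | Theorem 4.6 |
| Monitoring | Nash | $O(\ell\log\ell)$ | Theorem 5.2 |
| Monitoring | Correlated | $O(\ell)$ | Proposition 5.3 |

### 1.2 Related work

Grill et al. (2016) gave instance-dependent planning bounds for MDPs. Polynomial worst-case bounds are known for entropy-regularized MDPs and zero-sum games (Grill et al., 2019), and for unregularized MDPs through multilevel Monte Carlo (Beck et al., 2023). Meunier et al. (2025) treat regularized MDPs with general action spaces. These results rely on a contracting Bellman operator. Lemma 5.1 below is the estimator of Beck et al., analyzed in a high-dimensional supremum norm.

In tabular general-sum games, stationary equilibria are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023), while non-stationary Markov coarse correlated equilibria are tractable. On uncountable state spaces, stationary equilibria may not exist (Levy, 2013). Our lower bounds are unconditional and concern finite games.

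Backward training with frozen policies goes back to Bagnell et al. (2003). Solving stage games with independent bandit learners is the principle of V-learning (Jin et al., 2021), and Kearns et al. (2002) already suggested narrowing the sampling tree with depth. Our monitoring planners use two classical devices:

- promised payoffs (Abreu et al., 1990), represented by support functions (Judd et al., 2003) and used for tabular games by MacDermed and Isbell (2009);
- minimax threats (Thuijsman and Raghavan, 1997; Solan and Vieille, 2002).

### 1.3 Main contributions and outline

Section 3 presents the Markov planner and a hard family of games. Section 4 determines the optimal Markov budget up to a polynomial factor in $1/\epsilon$, and proves lower bounds for stationary and state-history planners. Section 5 restores contraction by working with sets of payoffs, which gives a nearly polynomial Nash planner. The lower bounds and this planner are the main contributions. All proofs are in the appendices.

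## 2 Preliminaries

A game has $m\ge2$ players, each with actions $\mathcal A=\{0,\dots,A-1\}$, where $A\ge2$. It has a finite state space of arbitrary size, a kernel $p(\cdot|s,\mathbf a)$, and rewards $r_i(s,\mathbf a)\in[0,1]$ for joint actions $\mathbf a\in\mathcal A^m$. Returns are discounted by $\gamma\in(0,1)$, so they lie in $[0,B]$ with $B=(1-\gamma)^{-1}$.

We write $\|\cdot\|$ for the supremum norm and take $\epsilon\in(0,1)$. Asymptotic statements concern $\epsilon\to0$ with $m,A,\gamma$ fixed.

**Planners.** A simulator call at $(s,\mathbf a)$ returns the reward vector and a fresh sample from $p(\cdot|s,\mathbf a)$. A planner with budget $N$ is a randomized algorithm that knows $m,A,\gamma,\epsilon$. At each time $t$ it receives the state $s_t$, makes at most $N$ calls at states it has been shown, and recommends a joint action. It is

- *stationary* if each decision is a fresh run on input $s_t$;
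- *Markov* if each decision is a fresh run on input $(t,s_t)$;
- *state-history* if it has unrestricted memory but observes only the states of the actual play;
- *monitoring* if it also observes the actions played.

**Guarantees.** A planner is *$\epsilon$-accurate* if, in every game and from every initial state, no player can raise her expected return by more than $\epsilon$ while the others obey. The deviator knows the game and sees all past states and actions. Her further information defines three notions.

- *Coarse:* she sees no recommendations.
- *Correlated:* she sees her own recommendations.
- *Nash:* the planner publicly announces a product distribution, and the players draw their actions from it privately.

In the Nash notion, the random announcement acts as a public signal. A Nash planner yields a correlated one, and a correlated planner is coarse.

A Markov planner is *perfect* if its guarantee also holds for play started at any time and state, with discounting restarted there. Every accurate stationary planner is perfect.

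## 3 Dynamic Sampling

### 3.1 The algorithm

DynPG stores one policy per epoch. We store a randomized procedure instead, and run it only at the states where an action is needed.

**Algorithm 1: $\mathrm{Stage}_h(s)$, with $N_h$ rounds and step size $\eta_h$**

1. Set $\theta_i=0\in\mathbb R^{\mathcal A}$ for each player $i$.
2. Repeat $N_h$ times:
   - Draw $a_i\sim x_i=\mathrm{softmax}(\theta_i)$ independently for all $i$.
   - Call the simulator at $(s,\mathbf a)$. Continue for $h$ steps, choosing actions by fresh runs of $\mathrm{Stage}_{h-1},\dots,\mathrm{Stage}_0$. Let $G_i$ be the discounted return.
   - Update $\theta_i(a_i)\leftarrow\theta_i(a_i)-\eta_h(1-G_i/B)/x_i(a_i)$.
3. Return the joint action of a uniformly chosen round.

*Dynamic sampling* with horizon $H$ recommends $\mathrm{Stage}_{H-1-t}(s_t)$ at times $t<H$, and a fixed action afterwards. It is a Markov planner. The update is Exp3 (Auer et al., 2002).

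**On the total budget.** Let $c_h$ be the cost of an $h$-step rollout, with $c_0=0$. Stage $h$ costs $N_h(1+c_h)$, and $c_{h+1}=(N_h+1)(1+c_h)$. Hence
$$N\le\prod_{h=0}^{H-1}(N_h+2).\tag{1}$$

### 3.2 A hard example

Fix a depth $L$ and gaps $\Delta_1,\dots,\Delta_L\in[0,1/8]$. The game $\mathcal G(\Delta)$ has states $(t,z)$ with level $t\in\{0,\dots,L\}$ and type $z\in\mathcal A$, and an absorbing state with zero rewards.

Player 1 is the *mover* at even levels and player 2 at odd levels. The other of these two is the *partner*. Only the mover's action $a$ matters.

- The partner receives $\mathbf 1\{a\ne0\}$.
- At level $L$ the mover receives $\mathbf 1\{a=z\}$, and the game moves to the absorbing state. All other rewards are zero.
- From level $t<L$ the game moves to level $t+1$. The next type is uniform on $\{1,\dots,A-1\}$ with probability $\alpha_t(z,a)$ and is $0$ otherwise, where
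$$\alpha_t(z,a)=\tfrac12+\Delta_{t+1}\mathbf 1\{a=0\}+2\Delta_{t+1}\mathbf 1\{a=z\ne0\}.$$

For $a\ne z$ we have
$$\Delta_{t+1}\le\alpha_t(z,z)-\alpha_t(z,a)\le2\Delta_{t+1}.\tag{2}$$

If the next mover plays her type, the current mover has a small incentive to play hers. Her choice in turn has an effect of size one on the partner. Each level therefore amplifies a small statistical signal. Once the types are hidden behind random labels, the costs of detecting these signals multiply.

## 4 Complexity Analysis

### 4.1 Error decomposition

Let $V_{i,h}$ be player $i$'s $h$-step value under the frozen stages $h-1,\dots,0$, and put
$$Q_{i,h}(s,\mathbf a)=r_i(s,\mathbf a)+\gamma\sum_{s'}p(s'|s,\mathbf a)V_{i,h}(s').$$
Let $\epsilon_h$ bound, for all $i$ and $s$, the gain from deviating against $\mathrm{Stage}_h(s)$ in the one-shot game $Q_{\cdot,h}(s,\cdot)$.

**Proposition 4.1.** No deviation from dynamic sampling gains more than
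$$B\gamma^H+\sum_{h=0}^{H-1}\gamma^{H-1-h}\epsilon_h.$$

These terms correspond to the truncation and optimization errors of Klein et al. (2024). Because the stage costs multiply in (1), we give every stage an equal share of the discounted error.

### 4.2 The optimal budget of Markov planners

**Theorem 4.2.** Set
$$H=\Big\lceil\log_{1/\gamma}\frac{2B}{\epsilon}\Big\rceil,\qquad N_h=\big\lceil2H^2A\log A\;\gamma^{-2(h+1)}\big\rceil,\qquad\eta_h=\sqrt{\frac{2\log A}{AN_h}}.$$
For any number of players, dynamic sampling is $\epsilon$-accurate in the coarse sense, with budget
$$N\le\big(5H^2A\log A\big)^H\gamma^{-H(H+1)}.$$
There is also an $\epsilon$-accurate Markov Nash planner satisfying this bound with $A^m\log(2mA^m)$ in place of $A\log A$.

**Theorem 4.3.** Let $\epsilon\le\gamma/1536$ and $L=\lfloor\log_{1/\gamma}(1/(1536\epsilon))\rfloor$. Every Markov planner that is $\epsilon$-accurate in the coarse sense has budget
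$$N\ge\tfrac12\big(L^2(A-1)\big)^L\gamma^{-L(L-1)}.$$

The proof fixes the gaps from the last level backwards. Each gap is chosen so that the given planner errs with a fixed small probability. Every level then passes the signal on and also contributes regret, which forces $\sum_t\gamma^t\Delta_t=O(\epsilon)$. This is the constraint of Proposition 4.1, now as a necessary condition.

Both $H$ and $L$ equal $\ell/\log(1/\gamma)+O(1)$, so the two bounds meet.

**Corollary 4.4.** For each of the three guarantees, the least budget of an $\epsilon$-accurate Markov planner satisfies
$$\log N=\frac{\ell^2+2\ell\log\ell}{\log(1/\gamma)}+O(\ell).$$

### 4.3 Planners with less or more memory

In an MDP, the last stage of DynPG can be used as a stationary policy. No version of this step survives in games.

**Theorem 4.5.** For $\epsilon\le\gamma/768$, no perfect Markov planner with a finite budget is $\epsilon$-accurate in the coarse sense. In particular, no stationary planner is.

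Keeping earlier states, samples and random bits does not remove the quasi-polynomial cost either.

**Theorem 4.6.** Every state-history planner that is $\epsilon$-accurate in the correlated sense satisfies
$$\log N\ge(1-o(1))\frac{\ell^2}{2\log(17/\gamma)}.$$

## 5 Breaking the Lower Bound by Monitoring

Both planners in this section estimate the fixed point of a contraction.

**Lemma 5.1.** Let $F_s:(\mathbb R^K)^{\mathcal A^m}\to\mathbb R^K$ be known maps that are $\gamma$-Lipschitz and depend on $s$ only through $r(s,\cdot)$. Suppose the solution of
$$V(s)=F_s(f(s)),\qquad f_{\mathbf a}(s)=\sum_{s'}p(s'|s,\mathbf a)V(s')$$
satisfies $\|V\|\le B$. For $\delta\in(0,1)$, there is a procedure $\mathrm{Est}(s)$ that returns $r(s,\cdot)$ and an array $\hat f$ with $\|\hat f\|\le B$ and $\mathbb E\|\hat f-f(s)\|\le\delta$. It uses at most $(5A^mR)^n$ calls, where
$$R=\lceil3072A^mB^2\log(3K)\rceil,\qquad n=1+\Big\lceil\frac{\log(2B/\delta)}{\log(2/(1+\gamma))}\Big\rceil.$$

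### 5.1 Nash planning at nearly polynomial cost

Equilibrium payoffs are unstable because the incentive constraints are. We therefore drop those constraints from the recursion. For arbitrary strategy profiles, we track both the payoffs and the best-response payoffs, and we require the two to agree only at the initial state.

A *promise* is a vector $w=(u,b)\in[0,B]^m\times[0,B]^m$. A *plan* $\sigma=(x,(w_{\mathbf a})_{\mathbf a})$ consists of a product distribution $x$ and one promise per joint action. Its *outcome* $\Psi_s(\sigma)=(U,W)\in[0,B]^{2m}$ is given by
$$U_i=\sum_{\mathbf a}x(\mathbf a)\big(r_i(s,\mathbf a)+\gamma u_{\mathbf a,i}\big),\qquad W_i=\max_{a_i}\sum_{\mathbf a_{-i}}x_{-i}(\mathbf a_{-i})\big(r_i(s,\mathbf a)+\gamma b_{\mathbf a,i}\big).$$
Monitoring is what allows a separate promise for each joint action.

Put $\delta=\epsilon/(10B)$. Let $\Lambda$ be a $(\delta/B)$-net of the unit $\ell_1$-ball of $\mathbb R^{2m}$, contained in that ball, of size $K\le(3B/\delta)^{2m}$. Define
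$$\kappa(\sigma,f)=\max_{\mathbf a,\ \lambda\in\Lambda}\big(\lambda\cdot w_{\mathbf a}-f_{\mathbf a}(\lambda)\big)_+,\qquad F_s(f)(\lambda)=\max_\sigma\big\{\lambda\cdot\Psi_s(\sigma)-\gamma\kappa(\sigma,f)\big\}.\tag{3}$$
Here $f_{\mathbf a}$ plays the role of a support function of the promises that can be kept, and $\kappa$ penalizes promises outside that set.

The map $F_s$ is $\gamma$-Lipschitz. If $\|f\|\le B$, then $F_s(f)\le B$, and zero promises give $F_s(f)\ge-1-\gamma B=-B$. So Lemma 5.1 applies.

Let $\sigma^\lambda(s,\hat f)$ be a maximizer in (3) with $f=\hat f$, under a fixed tie-breaking rule. A *probe* of $(s,\mathbf a)$ draws $s'\sim p(\cdot|s,\mathbf a)$ and computes $\hat f=\mathrm{Est}(s')$. It then records the outcome and the penalty of $\sigma^\lambda(s',\hat f)$ for every $\lambda\in\Lambda$.

**Algorithm 2: Planning with promises**

1. At time $0$, compute $\hat f_0=\mathrm{Est}(s_0)$. Choose $\sigma_0$ to minimize $\max_i(W_i-U_i)+2\gamma\kappa(\sigma,\hat f_0)$.
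2. At time $t$, announce the product distribution of $\sigma_t$. Observe $\mathbf a_t$, and let $w_t$ be the promise that $\sigma_t$ attaches to it.
3. Run $J=\lceil32B^2\delta^{-2}\log(2K(2m+1))\rceil$ independent probes of $(s_t,\mathbf a_t)$. Let $\tilde\Psi(\lambda)$ and $\tilde\kappa(\lambda)$ be their averages. Choose a distribution $\mu$ on $\Lambda$ that minimizes
$$\Big\|w_t-\sum_\lambda\mu(\lambda)\tilde\Psi(\lambda)\Big\|+\gamma\sum_\lambda\mu(\lambda)\tilde\kappa(\lambda).$$
4. Draw $\lambda\sim\mu$, compute $\hat f_{t+1}=\mathrm{Est}(s_{t+1})$, and set $\sigma_{t+1}=\sigma^\lambda(s_{t+1},\hat f_{t+1})$. Return to step 2.

As in DynPG, the next decision rule is frozen before it is evaluated. The probes are therefore unbiased, although the maximizers may be discontinuous in $\hat f$.

**Theorem 5.2.** Algorithm 2 is an $\epsilon$-accurate Nash planner with $\log N=O(\ell\log\ell)$.

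### 5.2 Correlated planning at polynomial cost

With private recommendations, every act of disobedience can be detected, and one number per player replaces the set of promises.

Let $\mathrm{val}_i(Q)=\min_y\max_{a_i}Q(a_i,y)$, where $y$ ranges over distributions on the other players' joint actions. Apply Lemma 5.1 with $K=m$, $\delta=\epsilon/(6B)$ and $F_s(f)_i=\mathrm{val}_i(r_i+\gamma f_i)$. The solution lies in $[0,B]$.

At each step the planner estimates $\hat Q_i=r_i+\gamma\hat f_i$ afresh. While everyone has obeyed, it draws its recommendations from a Nash equilibrium of $\hat Q$. Once player $i$ disobeys, it permanently recommends to the others a minimizing strategy for the current $\hat Q_i$.

**Proposition 5.3.** This planner is $\epsilon$-accurate in the correlated sense, with $\log N=O(\ell)$.

## 6 Conclusion and Future Work

Without monitoring, Nash and correlated planning in general-sum games have quasi-polynomial cost. For Markov planners, frozen stages with a geometric error schedule are optimal up to a polynomial factor. With monitoring, the cost is polynomial for correlated equilibria and nearly polynomial for Nash equilibria.

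Three questions remain open.

- Can the factor $\log\ell$ in Theorem 5.2 be removed? It comes from the size of the net $\Lambda$.
- Does Theorem 5.2 hold without public announcements?
- Can the monitoring planners scale well with the number of players? Their budgets depend on $A^m$, and we have counted simulator calls rather than computation.

## A Auxiliary Results

We use the following standard facts.

**(A1) Exponential weights.** For nonnegative vectors $g_n\in\mathbb R^{\mathcal A}$, weights $x_n=\mathrm{softmax}(-\eta\sum_{j<n}g_j)$ and every action $b$,
$$\sum_n\big(x_n\cdot g_n-g_n(b)\big)\le\frac{\log A}{\eta}+\frac\eta2\sum_{n,a}x_n(a)g_n(a)^2.$$

**(A2) Hoeffding's maximal inequality.** The mean of $J$ independent copies of a random vector in $[0,c]^d$ has expected supremum error at most $\frac c2\sqrt{2\log(2d)/J}$.

**(A3) Nemirovski's inequality** (Dümbgen et al., 2010). Independent centered vectors $X_j\in\mathbb R^K$ satisfy
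$$\mathbb E\Big\|\sum_jX_j\Big\|^2\le6\log(3K)\sum_j\mathbb E\|X_j\|^2.$$

**(A4) Divergences.** Put $\chi(P,Q)=\sum(P-Q)^2/(P+Q)$. Then
$$\mathrm{TV}(P,Q)\le\sqrt{\chi(P,Q)/2},\qquad\chi(P,Q)\le2\,\mathrm{KL}(P\|Q),\qquad\mathrm{KL}(P\|Q)\le\sum\frac{(P-Q)^2}{Q}.$$

**(A5) Existence** (Fink, 1964). Every finite discounted game has a stationary product strategy that is a Nash equilibrium from every state.

## B Proofs of Section 4

### B.1 Proofs of Proposition 4.1 and Theorem 4.2

Let $V^\dagger_{i,h}$ be player $i$'s best $h$-step value against the frozen stages. The stages use fresh randomness, so backward induction gives
$$V^\dagger_{i,h+1}(s)-V_{i,h+1}(s)\le\epsilon_h+\gamma\max_{s'}\big(V^\dagger_{i,h}-V_{i,h}\big)(s').$$
Iterating this and bounding the rewards from time $H$ onwards by $B\gamma^H$ proves Proposition 4.1.

In Algorithm 1, the loss estimate $g(a)=\mathbf 1\{a=a_i\}(1-G_i/B)/x_i(a)$ has conditional mean $1-Q_{i,h}(s,a,x_{-i})/B$. It also satisfies $\mathbb E\sum_ax_i(a)g(a)^2\le A$. Taking expectations in (A1) and averaging over the returned round, we may take
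$$\epsilon_h=B\sqrt{2A\log A/N_h}\le B\gamma^{h+1}/H.$$
By Proposition 4.1, the total gain is at most $2B\gamma^H\le\epsilon$. Since $N_h+2\le5H^2A\log A\,\gamma^{-2(h+1)}$, the budget follows from (1).

For the Nash planner, stage $h$ performs $\lceil2H^2\log(2mA^m)\gamma^{-2(h+1)}\rceil$ rollouts per joint action and announces a Nash equilibrium of the empirical game $\hat Q$. A player who sees the announcement gains at most $2\,\mathbb E\|\hat Q-Q\|\le B\gamma^{h+1}/H$, by (A2). The rest of the argument is unchanged. ∎

### B.2 Hiding the types

Fix $L$ and an $\epsilon$-accurate planner with budget $N$. Let $\mathcal Z$ be the state set of $\mathcal G(\Delta)$, and put $n_0=(L+1)(N+1)$ and $M=\lceil4Bn_0^2/\epsilon\rceil$.

In *blind play*, each state handed to the planner, by the environment or by the simulator, is replaced by an independent uniform label from $\{1,\dots,M|\mathcal Z|\}$. A call at a label is executed at the state behind it. If the planner's memory ever holds two equal labels, it recommends action $0$.

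**Lemma B.1.** In blind play from any state of level $0$, no allowed deviation that depends only on the time, the state and (where visible) the current recommendation gains more than $2\epsilon$. For a perfect planner, this also holds from $(t,z)$ at time $t$.

*Proof.* Choose a uniformly random map $\phi:\{1,\dots,M|\mathcal Z|\}\to\mathcal Z$ whose fibers all have size $M$. Define a game on the labels as follows. Rewards are those of $\phi(s)$. A transition draws the next state of $\mathcal G(\Delta)$ and then a uniform label in its fiber. The initial label is also uniform in its fiber. For every $\phi$, the deviation composed with $\phi$ gains at most $\epsilon$ in this game.

At most $n_0$ labels are drawn before the rewards end. Suppose there has been no repetition so far. Averaged over $\phi$, the next label repeats an earlier one with probability at most $n_0/M$, and is otherwise uniform on the unused labels, whatever state lies behind it. The same holds in blind play.

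The two processes can therefore be coupled with failure probability at most $2n_0^2/M$. The obedient and deviating returns each change by at most $2Bn_0^2/M\le\epsilon/2$. ∎

For a Markov planner, blind play defines a Markov policy of $\mathcal G(\Delta)$. Let $q_t(z)$ be the probability that the mover's recommendation at $(t,z)$ differs from $z$, and set
$$e_t=q_t(0)+\frac1{A-1}\sum_{z\ne0}q_t(z).$$
At $t=0$, these quantities are defined for every planner.

### B.3 The information bound

The next proof tracks divergence per expected query, a device familiar from query complexity (Ben-David and Blais, 2020).

**Lemma B.2.** If all gaps are positive and $e_0\le1/6$, then
$$N\ge\frac12\prod_{t=1}^L\frac{A-1}{64\Delta_t^2}.$$

*Proof.* Sample all simulator answers in advance. Each node at a level $t<L$ has a child $(a,j)$ for every mover action $a$ and every $j\le N$, which answers the $j$-th call with that action. Rewards before level $L$ do not depend on types, and labels are independent of types. A blind run is thus a randomized decision tree that reads the types of at most $N$ leaves.

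For a subtree rooted at level $t$ with type $z$, let $P_z$ be the law of its leaves. Let $\bar P$ be the average of $P_z$ over $z\ne0$. We claim that every deterministic decision tree making $\tau$ reads satisfies
$$\chi(P_0,\bar P)\le\rho_t\,\mathbb E_{P_0}\tau,\qquad\text{where}\quad\rho_L=2,\quad\rho_{t-1}=\frac{64\Delta_t^2}{A-1}\rho_t.\tag{4}$$
All divergences here are between laws of transcripts.

At level $L$ there is a single leaf. Either it is not read and $\chi=0$, or it is read and $\chi=2$. This proves (4) for $t=L$.

Assume (4) at level $t$, with laws $P_0'$ and $\bar P'$, and consider a root at level $t-1$. Given the root's type, the subtrees of its children are independent. Each has a law of the form $Q_\alpha=(1-\alpha)P_0'+\alpha\bar P'$. Root types $0$ and $z\ne0$ differ only on the children $(z,j)$, where $\alpha$ equals $1/2$ and $1/2+2\Delta_t$, respectively.

Since $Q_{1/2+2\Delta_t}\ge(P_0'+\bar P')/4$, a decision tree making $\tau'$ reads in one such subtree satisfies
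$$\mathrm{KL}(Q_{1/2}\|Q_{1/2+2\Delta_t})\le16\Delta_t^2\,\chi(P_0',\bar P')\le32\Delta_t^2\rho_t\,\mathbb E_{Q_{1/2}}\tau'.\tag{5}$$

A transcript fixes the types of some leaves, so its probability factors over the children. Hence $\log(P_0/P_z)$ is a sum of one term for each child $(z,j)$. To bound the $P_0$-expectation of one term, condition on all leaves outside that child. The algorithm then becomes a deterministic decision tree on the child's subtree, and the conditional expectation is the divergence in (5).

Summing over $j$ gives $\mathrm{KL}(P_0\|P_z)\le32\Delta_t^2\rho_t\,\mathbb E_{P_0}\tau_z$, where $\tau_z$ counts the reads below action $z$. Average over $z\ne0$, and use the convexity of KL, the bound $\sum_z\tau_z\le\tau$, and (A4). This proves (4) at level $t-1$.

Finally, the probability of a nonzero recommendation is larger under $\bar P$ than under $P_0$ by at least $1-e_0\ge5/6$. By (4) and (A4), this difference is at most $\sqrt{\rho_0N/2}$ for each value of the planner's randomness. The lemma follows because $(5/6)^2\ge1/2$. ∎

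### B.4 Proofs of Theorems 4.3 and 4.5

**Lemma B.3.** Consider a Markov policy of $\mathcal G(\Delta)$. If $t<L$ and $e_{t+1}\le1/6$, then the mover's advantage of playing $z$ at $(t,z)$ is at least $\gamma\Delta_{t+1}q_t(z)/2$. At level $L$ it equals $q_L(z)$.

*Proof.* The claim at level $L$ is immediate. At any level, a player's value varies over types by at most $4/3$. This follows by backward induction: rewards vary by at most $1$, the probabilities $\alpha_t$ vary by at most $1/4$, and $1+\frac14\cdot\frac43=\frac43$.

Let $d$ be the partner's average value over nonzero types at level $t+1$, minus her value at type $0$. Immediate rewards contribute at least $1-e_{t+1}$ to $d$, and later rewards contribute at least $-1/3$. So $d\ge1/2$.

This player is the mover at level $t$, where her action value is a constant plus $\gamma d\,\alpha_t(z,a)$. Now apply (2). ∎

**Proof of Theorem 4.3.** Let the initial type be $0$ with probability $1/2$, and otherwise uniform on the nonzero types. Under any strategies and at every level, the events $\{z_t=0\}$ and $\{z_t\ne0\}$ each have probability at least $1/4$, and nonzero types are uniform. Hence $\mathbb E\,q_t(z_t)\ge e_t/4$.

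Let $T\subseteq\{0,\dots,L-1\}$ be a set of levels with the same mover, such that $e_{t+1}\le1/6$ for all $t\in T$. Let that player choose $z_t$ at levels in $T$, and draw from her marginal of the blind policy elsewhere. Her gain equals the expected discounted sum of her advantages along the deviating play. Lemmas B.1 and B.3 give
$$\sum_{t\in T}\tfrac18\gamma^{t+1}\Delta_{t+1}e_t\le2\epsilon.\tag{6}$$
A deviation at level $L$ alone gives $\gamma^Le_L/4\le2\epsilon$. Since $1536\epsilon\le\gamma^L$, we get $e_L\le1/6$.

We now choose the gaps backwards. A blind run from level $t$ visits only levels $t$ and beyond, and $M$ does not depend on $\Delta$. Therefore $e_t$ is a polynomial in $\Delta_{t+1},\dots,\Delta_L$ and does not depend on the earlier gaps. Suppose $\Delta_{t+2},\dots,\Delta_L$ have been fixed so that $e_{t+1}\le1/6$.

- If $\Delta_{t+1}=0$, the recommendation at level $t$ is independent of the type, so $e_t\ge1$.
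- If $\Delta_{t+1}=1/8$, then (6) with $T=\{t\}$ and arbitrary earlier gaps gives $e_t\le128\epsilon\gamma^{-L}\le1/12$.

By continuity, some $\Delta_{t+1}\in(0,1/8)$ gives $e_t=1/6$. Fix this value and continue down to $t=0$.

In the resulting game, apply (6) once to the even levels and once to the odd levels. This gives
$$\sum_{t=1}^L\gamma^t\Delta_t\le192\epsilon.$$
By the inequality of arithmetic and geometric means,
$$\prod_{t=1}^L8\gamma^t\Delta_t\le(1536\epsilon/L)^L\le(\gamma^L/L)^L.$$
Lemma B.2 now yields
$$N\ge\tfrac12(A-1)^L\,\gamma^{L(L+1)}\,(L/\gamma^L)^{2L}=\tfrac12\big(L^2(A-1)\big)^L\gamma^{-L(L-1)}.\qquad∎$$

**Proof of Theorem 4.5.** Take any $L$, and set all gaps to $1/16$. By Lemma B.1, every one-step advantage is at most $2\epsilon$. In particular, $q_L(z)\le2\epsilon\le1/12$.

If $e_{t+1}\le1/6$, Lemma B.3 gives $q_t(z)\le64\epsilon/\gamma\le1/12$ for all $z$, and so $e_t\le1/6$. By induction, $e_0\le1/6$. Lemma B.2 then gives $N\ge4^L/2$. Since $L$ is arbitrary, no finite budget suffices. ∎

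### B.5 Proof of Theorem 4.6

Set all gaps to $\Delta=\sqrt\epsilon$, and let
$$L=\Big\lfloor\frac{\log(1/(96\sqrt\epsilon))}{\log(17/\gamma)}\Big\rfloor.$$
For small $\epsilon$ we have $\Delta\le\min\{1/8,1/(4L)\}$. Use the same initial distribution as above. Let $\hat a_t$ be the mover's recommendation, and let $q_t=\mathbb P(\hat a_t\ne z_t)$ in obedient blind play.

Fix $t<L$, and let its mover play $z_t$ at time $t$ and obey otherwise. Let $\mathcal F$ contain everything up to the recommendation at time $t$. The planner does not observe actions. Given $\mathcal F$ and $z_{t+1}$, the law of the future therefore does not depend on the action at time $t$.

Let $D$ be the difference between her conditional expected returns from time $t+1$, given $z_{t+1}\ne0$ and given $z_{t+1}=0$. Put $X=\sum_{j>t}\mathbf 1\{\hat a_j\ne z_j\}$.

Replacing each later action by the corresponding type changes her return by at most $X$. After this replacement, time $t+1$ contributes exactly $1$ to $D$. Each later time contributes at least $-2\Delta$, because all values of $\alpha$ lie in $[1/2,1/2+2\Delta]$. Both conditioning events have probability at least $1/4$, so
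$$D\ge1-2\Delta L-4\,\mathbb E[X|\mathcal F]\ge\tfrac12-4\,\mathbb E[X|\mathcal F].$$

Her gain is $\gamma^{t+1}\mathbb E[(\alpha_t(z_t,z_t)-\alpha_t(z_t,\hat a_t))D]$. By (2) and Lemma B.1,
$$\gamma^{t+1}\Delta\Big(\frac{q_t}2-8\sum_{j>t}q_j\Big)\le2\epsilon.$$
With $c=4\epsilon/(\gamma^L\Delta)$, this gives $q_t\le c+16\sum_{j>t}q_j$. A deviation at level $L$ gives $q_L\le c$.

The tail sums $S_t=\sum_{j\ge t}q_j$ thus satisfy $S_t\le c+17S_{t+1}$. Hence $q_0\le2c\cdot17^L\le1/12$ and $e_0=2q_0\le1/6$. Lemma B.2 gives $N\ge\frac12(64\epsilon)^{-L}$, which proves the theorem. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 5.1

Define $\hat V_0=0$ and $\hat V_k(s)=F_s(\hat f_k(s))$, where
$$\hat f_{k,\mathbf a}(s)=\sum_{l=1}^{k-1}R^{-(k-l)}\sum_{j=1}^{R^{k-l}}\big(\hat V_l(s'_{l,j})-\hat V_{l-1}(s'_{l,j})\big),\qquad s'_{l,j}\sim p(\cdot|s,\mathbf a).$$
Every sample and every recursive run uses fresh randomness.

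Put $\rho=(1+\gamma)/2$. We prove by induction that $\mathbb E\|\hat V_k(s)-V(s)\|^2\le B^2\rho^{2k}$ for all $s$. The case $k=0$ holds by assumption.

The means telescope to $\mathbb E\hat f_{k,\mathbf a}(s)=\sum_{s'}p(s'|s,\mathbf a)\,\mathbb E\hat V_{k-1}(s')$, so the bias is at most $B\rho^{k-1}$. A difference at level $l$ has mean squared norm at most $4B^2\rho^{2l-2}$, and centering multiplies this bound by at most $4$. Apply (A3) for each joint action and sum over the joint actions:
$$\mathbb E\|\hat f_k-\mathbb E\hat f_k\|^2\le96A^m\log(3K)B^2\rho^{2k-2}\sum_{j\ge1}(R\rho^2)^{-j}\le\Big(\frac{1-\gamma}2B\rho^{k-1}\Big)^2.$$
The last step uses that the series is at most $8/R$.

The root mean square error of $\hat f_k$ is therefore at most $B\rho^{k-1}(1+\frac{1-\gamma}2)$. Multiplying by $\gamma$ gives at most $B\rho^k$, which completes the induction. Let $\mathrm{Est}$ return $\hat f_n$ clipped to $[-B,B]$. Its expected error is at most $2B\rho^{n-1}\le\delta$.

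The costs satisfy $c_0=0$ and
$$c_k\le A^m+A^m\sum_{l=1}^{k-1}R^{k-l}(1+c_l+c_{l-1}).$$
With $Y=5A^mR$, induction gives $c_k\le A^m+Y^k/2\le Y^k$. ∎

### C.2 Proof of Theorem 5.2

Let $V$ and $f$ solve the system defined by (3). Write
$$\xi_t=\|\hat f_t-f(s_t)\|,\qquad\kappa_t=\kappa(\sigma_t,\hat f_t),\qquad\Psi_t=\Psi_{s_t}(\sigma_t)=(U_t,W_t).$$
Under any strategies, $\mathbb E\xi_t\le\delta$ and $0\le\kappa_t\le2B$.

**Step 1: a good initial plan exists.** Take the equilibrium $x^*$ from (A5), with values $u^*$, and put $w^*=(u^*,u^*)$. Let $\sigma^*(s)$ use $x^*(s)$ and the promises $w_{\mathbf a}=\sum_{s'}p(s'|s,\mathbf a)w^*(s')$. The equilibrium property gives $\Psi_s(\sigma^*(s))=w^*(s)$.

Set $\beta=\max_{s,\lambda}(\lambda\cdot w^*(s)-V(s)(\lambda))_+$. Averaging over next states gives $\kappa(\sigma^*(s),f(s))\le\beta$. Then (3) gives $V(s)(\lambda)\ge\lambda\cdot w^*(s)-\gamma\beta$. Thus $\beta\le\gamma\beta$, and $\beta=0$.

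It follows that $\kappa(\sigma^*(s_0),\hat f_0)\le\xi_0$. By the choice of $\sigma_0$, every player $i$ satisfies
$$\mathbb E[W_{0,i}-U_{0,i}+2\gamma\kappa_0]\le2\delta.\tag{7}$$

**Step 2: promises are kept up to the penalty.** Condition on the complete history $\mathcal F_t$ up to and including $\mathbf a_t$. Let $\bar\Psi(\lambda)$ and $\bar\kappa(\lambda)$ be the expected results of a probe, and extend them linearly to distributions on $\Lambda$.

By (3) and the accuracy of $\mathrm{Est}$ at the next state, every $\lambda\in\Lambda$ satisfies
$$\lambda\cdot\bar\Psi(\lambda)-\gamma\bar\kappa(\lambda)\ge f_{\mathbf a_t}(s_t)(\lambda)-\delta\ge\lambda\cdot w_t-\kappa_t-\xi_t-\delta.$$
For any $\nu$ in the unit $\ell_1$-ball, take the nearest $\lambda\in\Lambda$. Since $\|w_t-\bar\Psi(\lambda)\|\le B$,
$$\nu\cdot(w_t-\bar\Psi(\lambda))+\gamma\bar\kappa(\lambda)\le\kappa_t+\xi_t+2\delta.$$
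By the minimax theorem, the function $g(\mu)=\|w_t-\bar\Psi(\mu)\|+\gamma\bar\kappa(\mu)$ has minimum at most $\kappa_t+\xi_t+2\delta$.

Let $\zeta$ be the largest error among the $K(2m+1)$ probe averages. By (A2), $\mathbb E[\zeta|\mathcal F_t]\le\delta/4$. The empirical objective is within $2\zeta$ of $g$, so the selected $\mu$ satisfies $g(\mu)\le\min g+4\zeta$.

The actual next state and its estimate are independent of the probes. Given $\mathcal F_t$ and $\mu$, the pair $(\Psi_{t+1},\kappa_{t+1})$ therefore has mean $(\bar\Psi(\mu),\bar\kappa(\mu))$. Convexity of the norm gives
$$\big\|w_t-\mathbb E[\Psi_{t+1}|\mathcal F_t]\big\|+\gamma\,\mathbb E[\kappa_{t+1}|\mathcal F_t]\le\kappa_t+\xi_t+3\delta.$$
Take expectations, multiply by $\gamma^t$ and sum over $t$. The penalties telescope, so under any strategies
$$\sum_{t\ge0}\gamma^t\,\mathbb E\big\|w_t-\mathbb E[\Psi_{t+1}|\mathcal F_t]\big\|\le\mathbb E\kappa_0+4B\delta.\tag{8}$$

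**Step 3: incentives.** Write $w_t=(u_t,b_t)$, and let $r_{t,i}$ be player $i$'s reward at time $t$. Under obedience, $\mathbb E[r_{t,i}+\gamma u_{t,i}]=\mathbb EU_{t,i}$. By (8), her expected return is
$$\mathbb EU_{0,i}+\sum_{t\ge0}\gamma^{t+1}\mathbb E[U_{t+1,i}-u_{t,i}]\ge\mathbb EU_{0,i}-\gamma\,\mathbb E\kappa_0-4B\delta.$$

If she deviates, the others still draw independently from the announced distribution, so $\mathbb E[r_{t,i}+\gamma b_{t,i}]\le\mathbb EW_{t,i}$. The same telescoping bounds her return by
$$\mathbb EW_{0,i}+\gamma\,\mathbb E\kappa_0+4B\delta.$$
The law of $(\sigma_0,\kappa_0)$ does not depend on her strategy. By (7), she gains at most $2\delta+8B\delta\le\epsilon$.

**Step 4: budget.** One decision uses at most $(J+1)(1+(5A^mR)^n)$ calls. Here $\log K=O(\ell)$, so $R=O(\ell)$. Also $n=O(\ell)$ and $\log J=O(\ell)$. Hence $\log N=O(\ell\log\ell)$. ∎

### C.3 Proof of Proposition 5.3

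Let $v$ be the fixed point, and write $Q_i=r_i+\gamma f_i$ and $\xi=\|\hat Q-Q\|$. At every step, $\mathbb E\xi\le\delta$.

A Nash equilibrium $x$ of $\hat Q$ satisfies $\hat Q_i(x)\ge\mathrm{val}_i(\hat Q_i)$, so $Q_i(x)\ge v_i-2\xi$. By telescoping, obedient play earns at least $v_i-2B\delta$ from every state.

During punishment, the others' strategy $y$ satisfies $\max_aQ_i(a,y)\le v_i+2\xi$. A punished player therefore earns at most $v_i+2B\delta$.

Couple a deviation with obedient play until the first disobedience, at time $\tau$. Given $\hat Q$ and the deviator's information, the others' current actions have law $x_{-i}$. Her recommended action is a best response to this law in $\hat Q_i$. Her conditional gain is thus at most $\gamma^\tau(2\xi_\tau+4B\delta)$.

Since $\mathbb E[\gamma^\tau\xi_\tau]\le\sum_t\gamma^t\,\mathbb E\xi_t\le B\delta$, her total gain is at most $6B\delta=\epsilon$. Finally, $K=m$ does not depend on $\epsilon$, so Lemma 5.1 gives $\log N=O(\ell)$. ∎
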